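# Computing the Capacity for Causal Linear Time-Invariant Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian relay networks whose relays apply causal linear time-invariant (LTI) filters of unrestricted order are considered. The links may have finite inter-symbol interference, and the relays may hear one another with a delay, provided that the closed loop is stable. We show that the capacity with such relays is determined to any accuracy $\epsilon$ by a finite-dimensional max–min problem. For a fixed number of antennas it can be computed in time $2^{O(\log^3\Lambda)}$, where $\Lambda$ bounds the channel memory, the gains, the powers, the reciprocal powers and $1/\epsilon$. The error is at most $\epsilon$ if the relays share one power budget or hear no relay transmissions. Otherwise the powers must also be allowed a factor $1+\epsilon$. For one single-antenna relay without self-interference, a filter with $2^{O(\log^4\Lambda)}$ taps comes within $\epsilon$ of this capacity and can be found in quasi-polynomial time.

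***Index Terms*—** Linear relaying, causal filtering, inter-symbol interference, computability of capacity

## 1. Introduction

The capacity of the Gaussian relay channel [1] is unknown in general, which has motivated the study of simple classes of relays. El Gamal, Mohseni and Zahedi [2] expressed the capacity with linear relaying as a limit of nonconvex problems. Later work treats a fixed block dimension [3] and rank-one inputs [4]. Kim, Sung and Lee [5] restricted the relay to a causal LTI filter and allowed inter-symbol interference (ISI). They designed finite impulse response (FIR) filters by a subgradient method, without a guarantee of global optimality. As a benchmark, Sung and Kim [6] found the LTI capacity for flat links and noncausal filters: at most eight amplify-and-forward subbands suffice. Their formula is only an upper bound for causal filters, and they note that their reduction fails under ISI.

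The quantity behind both papers, the causal LTI capacity with ISI, thus remained a nonconvex problem in infinitely many variables. Longer and longer filters approach it from below, but we know of no earlier converse that says when to stop. With several relays, stability of their feedback loop is a further constraint [7]. Nor can such a converse be taken for granted: with unrestricted relays, a fixed Gaussian network with rational gains can have a noncomputable capacity [8].

In this paper we obtain this converse and a matching construction, for networks with FIR links and a stable closed loop. Theorem 2 determines the capacity to within $\epsilon$ in rate and a factor $1+\epsilon$ in power. Theorem 4 computes it to that accuracy in quasi-polynomial time when the number of antennas is fixed. The power factor is unnecessary if the relays share one budget or hear no relay transmissions. For the three-node channel of [5] with FIR links, Theorem 3 and Corollary 2 also produce a source spectrum and a relay filter that are within $\epsilon$ of the optimum over filters of all orders.

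The difficulty is that a long filter cannot simply be truncated, since distant taps create frequency selectivity that the source can exploit. We show that their effect is local in frequency and is captured by a recursion on each subband. The remaining taps couple the subbands, but only through polylogarithmically many numbers at a time.

Several tools are borrowed. Iterated circle means and their realization by analytic discs are due to Edgar, Poletsky, and Bu and Schachermayer [9]–[11]. Smoothing a Bellman inequality follows Krylov [12], and convexification by frequency sharing follows Yu and Lui [13]. Guha and Harb [14] used quasi-polynomial dynamic programming over overlapping wavelets. Section 3.3 adapts Muller's walk on spheres [15], whose polylogarithmic running time in the plane is due to Binder and Braverman [16].

**Notations:** $X^*$ is the Hermitian transpose, $\|X\|$ is the Frobenius norm, $a^+=\max(a,0)$ and $\iota=\sqrt{-1}$. Rates are in nats. The variable $z$ is the unit delay, so a causal filter is a power series in $z$, with frequency response at $z=e^{\iota\omega}$. The mean over the unit circle is $\langle\cdot\rangle$. Constants in $O(\cdot)$ and in $\mathrm{poly}(a)=a^{O(1)}$ depend only on the number $N$ of antennas. A smooth function of a complex matrix is *plurisuperharmonic* if its Levi form (complex Hessian) is nonpositive. Its composition with an analytic function of $z$ is then superharmonic.

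## 2. System Model and Background

The network has a source, a destination and several relays, with at most $N$ transmit and receive antennas in all. Stack the relay inputs in $y_r$ and the relay outputs in $x_r$. The received signals are
$$y_r=Ax_s+Gx_r+w_r,\qquad y_d=Dx_s+Bx_r+w_d .$$
The noises are independent, real, white and Gaussian with unit variance. The channels $A,B,D,G$ are real matrix polynomials in $z$ of degree at most $L$. We assume $G(0)=0$, so that every loop has a delay. The three-node channel of [5] has $G=0$. A processing delay at a relay is modeled by multiplying its columns of $B$ and $G$ by a power of $z$.

The source has power $P_0$. The relay transmit antennas are partitioned into $\kappa$ groups, with coordinate projections $\Pi_1,\dots,\Pi_\kappa$ and powers $P_1,\dots,P_\kappa$. Thus $\kappa=1$ is a total relay constraint. Write $P=(P_0,\dots,P_\kappa)$.

Let $\Lambda_0\ge2$ be an upper bound on $L$, on $\sum_jP_j$, on each $1/P_j$, and on $\sum_l(1+l)\|X_l\|$ for each channel $X=\sum_lX_lz^l$. For an accuracy $0<\epsilon\le1/4$, put
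$$\Lambda=\lceil\Lambda_0/\epsilon\rceil .$$

Besides the maximum principle and the minimax theorem, we use two classical inequalities.

**Theorem 1** (Bernstein, Jackson; see [17]). *A polynomial of degree $n$ that is bounded by $a$ on the unit circle is $na$-Lipschitz on the closed unit disc. An $a$-Lipschitz $2\pi$-periodic function is uniformly within $O(a/n)$ of a trigonometric polynomial of degree less than $n$.*

## 3. Causal Linear Time-Invariant Relaying

### 3.1. General causal LTI relaying

The relays send $x_r=Hy_r$, where $H$ is a real block-diagonal power series with one block per relay. Then
$$x_r=Q(Ax_s+w_r),\qquad Q=H(I-GH)^{-1}.$$
We call such a closed loop $Q$ *admissible* if its impulse response is absolutely summable. In an acyclic network this means that every relay filter is stable. With loops, only the network as a whole must be stable.

Let $\mathcal C(X)=\frac12\log\det(I+XX^*)$. Its gradient is bounded, so it is $O(1)$-Lipschitz. At frequency $\omega$, a source spectrum $S\succeq0$ gives the rate and powers
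$$\rho(\omega,Q,S)=\mathcal C\big([\,BQ,\ (D+BQA)S^{1/2}]\big)-\mathcal C(BQ),$$
$$p_0=\operatorname{tr}S,\qquad p_j=\operatorname{tr}\Pi_jQ(I+ASA^*)Q^*\quad(1\le j\le\kappa).$$
As in [5], the capacity with causal LTI relaying is
$$C(P)=\sup\{\langle\rho\rangle:\ Q\text{ admissible},\ \langle p\rangle\le P\},\tag{1}$$
where $S$ is measurable and $S(-\omega)=\overline{S(\omega)}$. Since $y_d$ is a function of $Dx_s+w_d$ and $Ax_s+w_r$, data processing gives
$$0\le\rho\le\tfrac N2\log(1+2\Lambda^2\operatorname{tr}S)\quad\text{for every matrix }Q.\tag{2}$$

We work with $Q$ rather than $H$, because the power constraints give $\langle\|Q\|^2\rangle\le\Lambda$. Let $E_k^r$ and $E_k^t$ project onto the receive and transmit antennas of relay $k$. Define $F=(F_k)_k$ by
$$F_k(z,Q)=(I+QG(z))E_k^tQ-QE_k^r(I+G(z)Q).$$
With $H=Q(I+GQ)^{-1}$, this equals $(I+QG)(E_k^tH-HE_k^r)(I+GQ)$. Hence a real summable power series $Q$ is admissible exactly when $F(z,Q(z))\equiv0$. We measure violations of this condition by
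$$\Psi(z,Q)=\Lambda^{10}(1+\|Q\|^2)^5\,\|F(z,Q)\|.$$
For analytic $Q$, the function $\log\Psi(z,Q(z))$ is subharmonic, and this remains true if the first argument is frozen. So bounds on the circle extend to the disc. Small violations can be repaired without losing causality or stability.

**Lemma 1.** *Let $Q$ be a real matrix polynomial such that $\Psi(z,Q(z))$ is below a sufficiently small constant on the unit circle. Then there is an admissible $Q+Y$ with $\|Y(z)\|=O(\Psi(z,Q(z)))$ for $|z|\le1$.*

*Proof:* Put $t=\Lambda(1+\|Q\|^2)^{1/2}$ and $f=\|F\|$. Then $\Psi=t^{10}f$ is small on a neighborhood of the closed disc. The matrices
$$T=\begin{pmatrix}I+GQ&G\\Q&I\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}I&-G\\-Q&I+QG\end{pmatrix}$$
have norm $O(t)$. Let $E_k=\operatorname{diag}(E_k^r,E_k^t)$ and $\tilde E_k=T^{-1}E_kT$. The lower left block of $\tilde E_k$ is $F_k$. Thus $F=0$ exactly when the range of $\binom{I+GQ}{Q}$ is invariant under every $E_k$.

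Let $I_1=\operatorname{diag}(I,0)$, $I_2=I-I_1$ and $Z=\sum_k\tilde E_kI_1\tilde E_k$. The matrix $Z$ commutes with every $\tilde E_k$. Both
$$I_2Z=\sum_k(I_2\tilde E_kI_1)\tilde E_k\quad\text{and}\quad I_1-ZI_1=\sum_k\tilde E_k(I_2\tilde E_kI_1)$$
are $O(t^2f)$. So $Z$ is within $O(t^2f)$ of the idempotent $Z_0=I_1+I_1ZI_2$.

On the circle $|\zeta-1|=1/2$, the resolvent $(\zeta-Z_0)^{-1}=Z_0/(\zeta-1)+(I-Z_0)/\zeta$ is $O(t^4)$. The spectral projection $Z'$ of $Z$ for this circle therefore exists and satisfies $Z'-Z_0=O(t^{10}f)$. It is analytic in $z$, commutes with every $\tilde E_k$, and has the same rank as $Z_0$.

The range of $Z'$ is thus the range of $\binom IY$, where $Y=Z'_{21}(Z'_{11})^{-1}=O(\Psi)$. Consequently the range of $T\binom IY=\binom{I+G(Q+Y)}{Q+Y}$ is invariant under every $E_k$. Finally, $Y$ is real for real $z$ and analytic beyond the unit circle. ∎

In two important cases a small excess of power can be removed.

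**Lemma 2.** *If $G=0$ or $\kappa=1$, then $C((1+\epsilon)P)\le C(P)+O(\Lambda_0^3\epsilon^{1/4})$.*

*Proof:* Take a design feasible for $(1+\epsilon)P$. If $G=0$, divide $Q$ and $S$ by $1+\epsilon$. The arguments of $\mathcal C$ change by $O(\epsilon\Lambda_0^2)(1+\|Q\|)(1+\sqrt{\operatorname{tr}S})$, whose mean is $O(\epsilon\Lambda_0^3)$.

If $\kappa=1$, let $s=\langle\|QAS^{1/2}\|^2\rangle$. When $s\ge\sqrt\epsilon P_1$, multiplying $S$ by $1-\sqrt\epsilon$ restores both constraints and costs $O(\sqrt\epsilon)$ in rate. When $s<\sqrt\epsilon P_1$, deleting $BQAS^{1/2}$ from $\rho$ costs $O(\Lambda_0\sqrt s)$. The relays then contribute only noise, so we switch them off and scale $S$ as before. ∎

### 3.2. The capacity for causal LTI relaying

Write $a\ll b$ when $b=a^k$ for a sufficiently large integer $k$ depending only on $N$. Choose, from left to right,
$$\Lambda\ll V,\qquad R=V^2\ll1/\delta\ll1/\sigma\ll J\ll m\ll M .$$
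All these numbers are $\mathrm{poly}(\Lambda)$. We count errors in units of $\nu=1/(100\Lambda)$, which is at most $\epsilon/100$ and at most $\epsilon P_j/100$. By (2),
$$\rho\le V\max\{1,\operatorname{tr}S/R\}.\tag{3}$$

For prices $\lambda\in[0,R]^{\kappa+1}$, the amplify-and-forward Lagrangian at one frequency is
$$U_0(\omega,Q)=\max_{S\succeq0,\ \operatorname{tr}S\le R}\ [\rho-\lambda\cdot p].$$
A distant tap $z^n\Delta$ moves the response rapidly around a circle. This suggests the circle mean $\mathcal M_\Delta U(Q)=\frac1{2\pi}\int_0^{2\pi}U(Q+e^{\iota t}\Delta)\,dt$ and the recursion
$$U_{k+1}=\max\Big\{U_0,\ \max_{\|\Delta\|\le\sigma}\mathcal M_\Delta U_k-b\Big\},\tag{4}$$
where
$$b(\omega,Q)=V\max\{0,\ \|Q\|-2R,\ \Psi(e^{\iota\omega},Q)/\delta-1\}.$$

Let $\mathcal N(Q)=\sum_{j\ge1}\lambda_j\|\Pi_jQ\|^2$ be the price of the forwarded noise, and let $u_k=U_k+\mathcal N$. Since $\mathcal M_\Delta\mathcal N=\mathcal N+\mathcal N(\Delta)$, induction gives the following facts.

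- **(P1)** $0\le u_0\le u_1\le\dots\le V$.
- **(P2)** If $U_{k+1}(Q)>U_0(Q)$, then $b<V$ at $Q$. Hence the ball of radius $\sigma$ about $Q$ lies in $\{\|\cdot\|\le3R,\ \Psi\le3\delta\}$. Also $U_{k+1}(Q)\le\mathcal M_\Delta U_k(Q)$ for some $\|\Delta\|\le\sigma$.
- **(P3)** $U_k$ is convex in $\lambda$, and $U_k(-\omega,\bar Q)=U_k(\omega,Q)$. On $\|Q\|\le a$, the functions $\Psi$ and $U_0$ are $\mathrm{poly}(R+a)$-Lipschitz in all variables, and $U_k$ is $\mathrm{poly}(J+a)$-Lipschitz for $k\le J$.

The next two lemmas concern a fixed $\omega$ and $\lambda$. The first shows that $J$ steps of (4) essentially exhaust what distant taps can gain.

**Lemma 3.** *Let $\Omega=\{Q:\|Q\|<R,\ \Psi(e^{\iota\omega},Q)<\delta/2\}$. There is a continuous function $w$ of $Q$, with $0\le w\le V+\nu$, such that on $\Omega$ the function $w-\mathcal N$ is plurisuperharmonic and $u_0-\nu\le w\le u_J+2\nu$.*

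*Proof:* Let $v=J^{-1}\sum_{k=0}^{J-1}U_k$. Within distance $\sigma$ of $\Omega$ we have $b=0$. There (4) and (P1) give, for $\|\Delta\|\le\sigma$,
$$\mathcal M_\Delta v\le\frac1J\sum_{k=1}^JU_k\le\min\{v+V/J,\ U_J\}.\tag{5}$$
Let $\phi$ be a fixed smooth radial probability density, rescaled to have support in the ball of radius $\sigma$. Put
$$w=(v+\mathcal N)*\phi+\nu(1-\|Q\|^2/R^2)^+ .$$
Then $0\le w\le V+\nu$, and $w\ge u_0*\phi\ge u_0-\nu$ on $\Omega$. Convolution with $\phi$ is an average of circle means, so (5) gives $v*\phi\le U_J$ on $\Omega$. Also $\mathcal N*\phi-\mathcal N$ is a constant in $[0,R\sigma^2]$. Hence $w\le u_J+2\nu$ on $\Omega$.

By (5), $\mathcal M_\Delta(v*\phi)\le v*\phi+V/J$ on $\Omega$. The third derivatives of $v*\phi$ are $O(V/\sigma^3)$, because $\mathcal N$ is quadratic. Taylor expansion with $\|\Delta\|=\sigma J^{-1/3}$ bounds the Levi form of $v*\phi$ in each unit direction by $O(V\sigma^{-2}J^{-1/3})\le\nu/R^2$. The last term of $w$ offsets this. ∎

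Conversely, the value $U_J$ can be realized. Call a complex matrix polynomial $g$ a *good disc at $X$* if $g(0)=X$, if it maps the closed unit disc into
$$\mathcal O=\{Q:\|Q\|<3m,\ \Psi(e^{\iota\omega},Q)<4\delta\},$$
and if $\langle U_0(\omega,g)\rangle\ge U_J(\omega,X)-3\nu$. Here $\omega$ is frozen and the mean is over the argument of $g$.

**Lemma 4.** *Every $X\in\mathcal O$ has a good disc.*

*Proof:* Let $g$ be a polynomial that maps the circle into $\mathcal O$. For each $t$, (P2) gives a matrix $\Delta$, possibly zero, such that $U_{k+1}\le\mathcal M_\Delta U_k$ at $g(e^{\iota t})$ and
$$g(e^{\iota t})+\zeta\Delta\in\mathcal O\quad\text{for all }|\zeta|\le1.$$
The same $\Delta$ works for nearby $t$, with an arbitrarily small error in the inequality. So we may take $\Delta$ constant on each of finitely many arcs. Multiply it by a continuous cutoff with values in $[0,1]$ that vanishes at the ends of the arcs, and approximate the result uniformly by a trigonometric polynomial. These steps preserve the inclusion and change the mean arbitrarily little.

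For large $n$, $\tilde g=g+z^n\Delta$ is a polynomial with $\tilde g(0)=g(0)$ that maps the circle into $\mathcal O$. The pair $(t,nt)$ becomes uniformly distributed on the torus as $n\to\infty$. Hence $\langle U_k(\tilde g)\rangle\ge\langle U_{k+1}(g)\rangle-\nu/J$ can be ensured. Start from the constant $X$ and apply this step for $k=J-1,\dots,0$. The maximum principle gives the inclusion inside the disc. ∎

Now divide $[0,\pi]$ into $M$ equal subbands with midpoints $\omega_i$. For $s=1,2$, let $\mathcal Q_s$ be the set of real matrix polynomials $Q_0$ of degree less than $m$ with $\|Q_0(z)\|\le sm$ and $\Psi(z,Q_0(z))\le s\delta$ on the unit circle. Define
$$\Phi(Q_0)=\min_{\lambda\in[0,R]^{\kappa+1}}\Big[\lambda\cdot P+\frac1M\sum_{i=1}^MU_J\big(\omega_i,Q_0(e^{\iota\omega_i})\big)\Big].$$

**Theorem 2.** *For every network of Section 2,*
$$C(P)-\epsilon\ \le\ \max_{Q_0\in\mathcal Q_1}\Phi(Q_0)\ \le\ C((1+\epsilon)P)+\epsilon .$$

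*Proof:* We prove two slightly stronger statements.

- **(a)** For every design feasible for $P$, there is $Q_0\in\mathcal Q_1$ with $\langle\rho\rangle\le\Phi(Q_0)+10\nu$.
- **(b)** For every $Q_0\in\mathcal Q_2$, some admissible design has rate at least $\Phi(Q_0)-10\nu$ and powers at most $P_j+10\nu$.

*(Converse)* Let $(Q,S)$ be feasible. Set $S=0$ wherever $\operatorname{tr}S>R$. By (3) this costs at most $V\Lambda/R\le\nu$. So the original rate satisfies, for every $\lambda$,
$$\langle\rho\rangle\le\lambda\cdot P+\langle U_0(\omega,Q)\rangle+\nu.\tag{6}$$

Let $\tau=m^{-1/2}$, $r=1-\tau$ and $Q_r(z)=Q(rz)$. We claim that
$$\langle U_0(\omega,Q)\rangle\le\langle U_J(\omega,Q_r)\rangle+5\nu.\tag{7}$$
Let $f$ and $h$ be the harmonic extensions to the disc of $U_0(\theta,Q(e^{\iota\theta}))$ and $\|Q(e^{\iota\theta})\|^2$. Since $\mathcal N(Q(z))$ and $\|Q(z)\|^2$ are subharmonic,
$$f(z)\le V-\mathcal N(Q(z)),\qquad h(z)\ge\|Q(z)\|^2.\tag{8}$$
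Fix $\xi=e^{\iota\omega}$, take $w$ from Lemma 3, and consider on the closed disc
$$\Theta(z)=(w-\mathcal N)(Q(z))-f(z)+\frac{Vh(z)}{R^2}+\frac{V(2-2\operatorname{Re}z\bar\xi)}{\sigma^2}+2\nu .$$

If $\|Q(z)\|\ge R$ or $|z-\xi|\ge\sigma$, then $\Theta(z)\ge0$, by (8) and the inequality $2-2\operatorname{Re}z\bar\xi\ge|z-\xi|^2$. At every other point, $\Psi(z,Q(z))=0$ implies $\Psi(\xi,Q(z))\le\mathrm{poly}(R)\sigma$, so $Q(z)\in\Omega$. If such a point is interior, $\Theta$ is superharmonic near it. If it lies on the circle, then
$$(w-\mathcal N)(Q(z))\ge U_0(\omega,Q(z))-\nu\ge f(z)-2\nu .$$
The minimum principle gives $\Theta\ge0$ everywhere.

At $z=r\xi$ we have $w\le u_J+2\nu+Vh/R^2$, whether or not $\|Q(z)\|<R$. Therefore
$$f(r\xi)\le U_J(\omega,Q(r\xi))+2Vh(r\xi)/R^2+2V\tau/\sigma^2+4\nu.$$
Average over $\omega$. The means of $f(r\xi)$ and $h(r\xi)$ are $f(0)=\langle U_0(\omega,Q)\rangle$ and $h(0)\le\Lambda$. This proves (7).

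The filter $Q_r$ is a closed loop for $G_r(z)=G(rz)$ rather than for $G$. The closed loop of $H(rz)$ in the actual network is
$$\tilde Q=Q_r\big(I-(G-G_r)Q_r\big)^{-1}.$$
On $|z|\le r^{-1/2}$, Cauchy–Schwarz gives $\|Q_r\|\le(\Lambda/\tau)^{1/2}$, while $\|G-G_r\|\le2\Lambda\tau$. The product of these bounds is below $1/2$. So on that disc $\tilde Q$ is analytic, $F(z,\tilde Q(z))=0$, and
$$\|\tilde Q-Q_r\|\le4\Lambda^{3/2}\tau^{1/2}\|Q_r\|.$$
Let $Q_0$ consist of the first $m$ taps of $\tilde Q$. By Cauchy's estimates, $\|Q_0-\tilde Q\|\le\mathrm{poly}(m)e^{-\sqrt m/2}$ on the unit circle. Hence $Q_0\in\mathcal Q_1$. Note that $Q_0$ does not depend on $\lambda$.

Replacing $Q_r$ by $Q_0$ changes $\langle\mathcal N\rangle$ by at most $\mathrm{poly}(R)\sqrt\tau$. Where $\|Q_r\|\le R$, it changes $u_J$ by at most $\mathrm{poly}(J)\sqrt\tau$. The other frequencies form a fraction at most $\Lambda/R^2$ of the circle, and there $u_J$ changes by at most $V$. Finally, by (P3), replacing the mean by the sum over the $\omega_i$ costs $\mathrm{poly}(m)/M$. Each of these four errors is at most $\nu$, so (6) and (7) give (a).

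*(Achievability)* We may assume $\Phi(Q_0)>5\nu$. For each $\lambda$, form a *plan* as follows. For every $i$, take a good disc $g_i$ at $Q_0(e^{\iota\omega_i})$ for the frequency $\omega_i$, and a measurable $S_i(t)$ attaining $U_0(\omega_i,g_i(e^{\iota t}))$. Let $(\bar\rho,\bar p)$ be the rate and powers averaged over $i$ and $t$. Then
$$\bar\rho+\lambda\cdot(P-\bar p)\ge\Phi(Q_0)-3\nu .$$
These vectors are bounded by $\mathrm{poly}(m)$. By the minimax and Carathéodory theorems, one mixture of at most $\kappa+3$ plans satisfies this inequality for all $\lambda$, with $4\nu$ in place of $3\nu$.

Round the weights of the mixture to multiples of $1/M$. Split each subband into $M$ equal cells and give each plan its share. Each cell $a$ now has a pair $(g_a,S_a)$. Its mirror image in $[-\pi,0]$ receives $\overline{g_a(\bar z)}$ and $\overline{S_a(-t)}$. Let $d\ge1$ bound the degrees of these discs, and put $\eta=1/(dM^3)$.

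For each cell choose a trigonometric polynomial $0\le\chi_a\le1$ that is at most $\eta$ off the cell, and at least $1-\eta$ on all but a fraction $\eta$ of it. A Fejér mean of degree $O(M^2/\eta^2)$ of the indicator of a slightly smaller interval will do. Use mirrored $\chi_a$ on mirrored cells. Let $n$ be a multiple of $2M^2$ that exceeds their degrees, and set
$$Q_1(z)=Q_0(z)+\sum_a\Big[g_a\big(z^n\chi_a(z)\big)-g_a(0)\Big].\tag{9}$$
Put $S(\omega)=S_a(n\omega)$ on cell $a$. Then $Q_1$ is a real polynomial, of degree $\mathrm{poly}(Md)$ for the least such $n$.

By Bernstein's inequality, $Q_1$ is within $\mathrm{poly}(m)/M$ of $g_a(z^n\chi_a(z))$ throughout cell $a$. So $\Psi(z,Q_1(z))\le5\delta$ on the whole circle. On all but a fraction $\eta$ of the cell, $Q_1$ is also within $\mathrm{poly}(m)/M$ of $g_a(z^n)$. Since $n\omega$ runs through whole periods on each cell, the rate and powers of $(Q_1,S)$ are within $\mathrm{poly}(m)/M$ of those of the mixture. Minimizing over $\lambda$ gives
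$$\langle\rho\rangle-R\sum_j(\langle p_j\rangle-P_j)^+\ge\Phi(Q_0)-5\nu>0 .$$
As $\rho\le V$, each power exceeds its budget by at most $V/R\le\nu$.

Lemma 1 moves $Q_1$ by $O(\delta)$ to an admissible closed loop. Since $\mathcal C$ is Lipschitz and $p$ is quadratic in $Q$, the rate and powers change by at most $\delta\,\mathrm{poly}(R)(1+\langle\|Q_1\|\rangle)$. This is at most $\nu$, because $\langle\|Q_1\|^2\rangle=O(\Lambda)$. This proves (b). ∎

**Remark 1.**

(i) In [6] the relay uses one constant gain on each subband. Under causality this is replaced by (9): a base filter with $m$ taps, plus a long comb filter on each cell.

(ii) Theorem 2 is not an exact formula with a bounded number of variables. Its size grows polynomially in $\Lambda$.

(iii) Lemma 2 removes the factor $1+\epsilon$ if $G=0$ or $\kappa=1$. For interacting relays with separate budgets, we do not know whether $C(P)$ is continuous in $P$.

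For slow relays the search over base filters disappears. Let $C_\ell(P)$ be (1) with the additional requirement that $H$ be divisible by $z^\ell$. This processing delay is not counted in $\Lambda_0$.

**Corollary 1.** *For every $\ell\ge m$,*
$$C_\ell(P)-\epsilon\le\Phi(0)\le C_\ell((1+\epsilon)P)+\epsilon .$$

*Proof:* $H$ is divisible by $z^\ell$ exactly when $Q$ is. In the converse, $\tilde Q$ is then divisible by $z^\ell$, so $Q_0=0$. In the achievability proof with $Q_0=0$, a large $n$ makes (9) divisible by $z^\ell$. The pointwise bound in Lemma 1 shows that the correction $Y$ is also divisible by $z^\ell$. ∎

The value $\Phi(0)$ is a convex minimization over the prices alone, and it does not depend on $\ell$.

### 3.3. The filter length for a single relay

Lemma 4 gives no bound on the degree of a good disc. When the relay response is a scalar, planar potential theory supplies one.

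**Theorem 3.** *Suppose there is one relay, with one receive and one transmit antenna, and $G=0$. Then some FIR relay filter with $2^{O(\log^4\Lambda)}$ taps and some source spectrum meet the power constraints $P$ and achieve a rate of at least $C(P)-\epsilon$.*

*Proof:* Here $F\equiv0$, so (9) needs no correction. It suffices to find good discs of degree $2^{O(\log^4\Lambda)}$. We then apply (a) and (b) with accuracy $(\epsilon/\Lambda_0)^{O(1)}$ and rescale as in Lemma 2, which keeps the filter length.

Fix $\omega$, $\lambda$ and $X\in\mathcal O\subset\mathbb C$. If $|X|>3R$, the constant disc is good by (P2). Otherwise put $\alpha=\lambda_1+\nu/(9R^2)$ and
$$f(x)=\min\{u_0(x),\,V(3R+1-|x|)^+\}-\alpha|x|^2 .$$
Then $f\le U_0$ everywhere, and $U_0\le f+\nu$ on $|x|\le3R$.

Iterate the map $f\mapsto\sup_{\Delta\in\mathbb C}\mathcal M_\Delta f$. Every iterate has the form $v-\alpha|x|^2$, where $0\le v\le V$ and $v$ is $K$-Lipschitz for one fixed $K=\mathrm{poly}(R)$. The iterates increase to the least superharmonic majorant $\hat f$ of $f$, which has the same form. By (P2) and induction, $U_J(X)\le\hat f(X)+\nu$.

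Let $E=\{\hat f=f\}$ and $d(x)=\operatorname{dist}(x,E)$. The function $\hat f$ is harmonic off $E$, since otherwise harmonic replacement in a small disc would give a smaller majorant. For $|\Delta|<d(x)$, the identity $\mathcal M_\Delta\hat f(x)=\hat f(x)$ forces $\alpha|\Delta|^2\le V$. So, after enlarging $K$, we have $d\le K$. Also $\hat f-f\le2Kd$.

Put
$$\eta=\frac{\nu}{8K},\qquad y(x)=\log^+\frac{d(x)}\eta,\qquad Y=\log\frac K\eta=O(\log\Lambda).$$
Consider a step of length $s(x)=\frac12(d(x)-\eta)^+$ in a uniformly random direction, and write $\mathcal W\varphi(x)=\mathcal M_{s(x)}\varphi(x)$. We claim that
$$\mathcal W\hat f=\hat f,\qquad \mathcal W\sqrt y\le\Big(1-\frac1{400Y^2}\Big)\sqrt y.\tag{10}$$
The first relation is the mean value property. The second is trivial where $y=0$. Where $y>0$, let $q=s/d=\frac12(1-e^{-y})$. Then $0.3\min(y,1)\le q\le\frac12\min(y,1)$.

Measuring distance to the point of $E$ nearest to $x$, we see that the new value of $y$ is at most $y+\xi$, where $\xi=\log|1+qe^{\iota t}|$ with $t$ uniform. Here $-y<\xi\le y/2$. The Fourier series of $\xi$ shows that it has mean zero and mean square at least $q^2/2$. Since $\sqrt{1+a}\le1+a/2-a^2/16$ on $[-1,1/2]$, the mean of $\sqrt{y+\xi}$ is at most $\sqrt y\,(1-q^2/(32y^2))$. This proves (10).

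We now follow this walk with polynomials for $k_*=O(Y^3)$ steps, starting from $g_0=X$. Suppose $g_k$ has degree $d_k$ and $|g_k|\le m$. Let $n=M(d_k+1)$. By Theorem 1, some trigonometric polynomial $\Delta$ of degree less than $n$ is uniformly within $O(m/M)$ of $s(g_k(e^{\iota t}))$. Set
$$g_{k+1}=g_k+z^n\Delta .$$
Then $g_{k+1}(0)=X$, $d_{k+1}+1\le2M(d_k+1)$, and $|g_{k+1}|\le3R+(k+1)K\le m$.

On each arc of length $2\pi/n$, both $g_k$ and $s(g_k)$ vary by $O(m/M)$, while $z^n$ makes one turn. On $|x|\le2m$, the functions $\hat f$ and $\sqrt y$ are Hölder continuous with exponent $1/2$ and constant $\mathrm{poly}(m)$. Hence, for $\varphi=\hat f$ and $\varphi=\sqrt y$,
$$|\langle\varphi(g_{k+1})\rangle-\langle\mathcal W\varphi(g_k)\rangle|\le\mathrm{poly}(m)M^{-1/2}.$$
By (10), $g=g_{k_*}$ satisfies $\langle\hat f(g)\rangle\ge\hat f(X)-\nu$ and $\langle\sqrt{y(g)}\rangle\le e^{-Y}=\eta/K$. Since $d\le3\eta+K\sqrt y$, we get $\langle d(g)\rangle\le4\eta$. Therefore
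$$\langle U_0(g)\rangle\ge\langle\hat f(g)\rangle-8K\eta\ge U_J(X)-3\nu .$$
So $g$ is a good disc, and its degree is at most $(2M)^{k_*}=2^{O(\log^4\Lambda)}$. ∎

## 4. Numerical Evaluation

Exhaustive search over the $m$ taps in Theorem 2 would take exponential time. We avoid it by expanding the base filter in causal band-pass filters, few of which overlap at any frequency.

**Lemma 5.** *For integers $n\ge2$ and $\beta\ge1$, there are $O(n)$ explicit real polynomials $\psi_a$ of degree less than $n$, and intervals $I_a\subset[0,\pi]$, with the following properties.*

1. *Every real polynomial $q=\sum_{l<n}q_lz^l$ equals $\sum_a\gamma_a\psi_a$ for real $\gamma_a$ with $|\gamma_a|\le\sum_l|q_l|$.*
2. *$|\psi_a(e^{\iota\omega})|$ is at most $1$ everywhere and at most $2^{-\beta}$ on $[0,\pi]\setminus I_a$.*
3. *Every $\omega$ lies in $O(\beta\log n)$ of the intervals.*

*Proof:* Split $\{0,\dots,n-1\}$ dyadically from both ends toward the middle. This gives $O(\log n)$ blocks. A block of length $k>1$ stays within range when extended by $k$ on each side. For a block with $k\le\beta$, use its monomials, with $I_a=[0,\pi]$.

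For $k>\beta$, put $s=\lfloor k/\beta\rfloor$. Extend the block to the left by $\beta(s-1)$, and convolve its indicator with $\beta$ uniform distributions on $\{0,\dots,s-1\}$. The resulting window $(w_l)$ equals $1$ on the block and is supported on at most $3k$ consecutive lags within range. Its frequency response has modulus at most $2k\min\{1,(\pi/(s|\omega|))^\beta\}$ for $|\omega|\le\pi$.

Let $\tilde q$ be the part of $q$ in the block, and let $\theta_a=2\pi a/(3k)$. Discrete Fourier inversion gives, for all $l$,
$$\tilde q_l=\frac{w_l}{3k}\sum_{a=0}^{3k-1}\tilde q(e^{\iota\theta_a})e^{-\iota l\theta_a}.$$
Take real parts, and use the filters with taps $w_l\cos(l\theta_a)/(3k)$ and $w_l\sin(l\theta_a)/(3k)$. Let $I_a$ consist of the points of $[0,\pi]$ within $2\pi/s$ of $\pm\theta_a$ modulo $2\pi$. Each frequency lies in $O(k/s)=O(\beta)$ intervals per block. ∎

In the statements below, the taps, the powers and $\epsilon$ are rational. Running times are given up to a factor polynomial in the length of the input.

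**Theorem 4.** *For fixed $N$, a deterministic algorithm computes, in time $2^{O(\log^3\Lambda)}$, a number $\hat C$ with*
$$C(P)-\epsilon\le\hat C\le C((1+\epsilon)P)+\epsilon .$$
*If $G=0$ or $\kappa=1$, the same time bound suffices for $|\hat C-C(P)|\le\epsilon$.*

*Proof:* The recursion (4) has fixed dimension. Its ranges and Lipschitz constants are polynomially bounded, and errors at most add from step to step. By placing all its variables on grids, we can evaluate
$$\Phi_i(X,P')=\min_\lambda\,[\lambda\cdot P'+U_J(\omega_i,X)]$$
to within $1/M$ in time $\mathrm{poly}(M)$, for $\|X\|,\|P'\|\le2M$.

Next we separate the subbands. With $X_i=Q_0(e^{\iota\omega_i})$ and $Q_0\in\mathcal Q_2$,
$$\Phi(Q_0)=\max\Big\{\frac1M\sum_i\Phi_i(X_i,P^{(i)}):\ P^{(i)}\in\mathbb R^{\kappa+1},\ \frac1M\sum_iP^{(i)}\le P\Big\}.\tag{11}$$
The inequality $\ge$ is immediate. For the other direction, let $\lambda^*$ attain $\Phi(Q_0)$. By convexity, the functions $\lambda\mapsto U_J(\omega_i,X_i)$ have subgradients $s_i$ at $\lambda^*$, of size $\mathrm{poly}(m)$ and with mean $\bar s$, such that $\lambda^*$ minimizes $\lambda\cdot(P+\bar s)$ on the box. For $P^{(i)}=P+\bar s-s_i$, the same $\lambda^*$ attains every $\Phi_i$. This proves (11), with $\|P^{(i)}\|\le M$. Rounding these vectors down to multiples of $1/M$ costs $O(R/M)$.

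Apply Lemma 5 entrywise with $n=m$ and $\beta=\lceil\log_2M\rceil$, writing $Q_0=\sum_a\Gamma_a\psi_a$. Restrict the entries of the matrices $\Gamma_a$ to multiples of $1/M$ in $[-m^2,m^2]$. Replace $X_i$ by
$$\hat X_i=\sum_{a:\ \omega_i\in I_a}\Gamma_a\psi_a(e^{\iota\omega_i}).$$
Rounding the coefficients and omitting the other terms each cause an error of at most $\mathrm{poly}(m)/M$.

Now sweep through $i=1,\dots,M$ on a trellis. The state at stage $i$ consists of the $\Gamma_a$ with $\omega_i\in I_a$ and the partial sum $P^{(1)}+\dots+P^{(i)}$. Each $\Gamma_a$ is present during consecutive stages only, so every path specifies one consistent choice of coefficients. Discard a state unless the computed values satisfy $\|\hat X_i\|\le3m/2$ and $\Psi(e^{\iota\omega_i},\hat X_i)\le3\delta/2$. Give each branch the score $\Phi_i(\hat X_i,P^{(i)})/M$, and impose the budget in (11) at the last stage.

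A state holds $O(\log^2M)$ numbers of $O(\log M)$ bits each. Dynamic programming therefore finds the best score $\hat C$ in time $2^{O(\log^3\Lambda)}$.

Every $Q_0\in\mathcal Q_1$ gives a surviving path with score at least $\Phi(Q_0)-\nu$. Conversely, a surviving path gives a polynomial $Q_0$ that is $\mathrm{poly}(m)$-Lipschitz, so the tests at the $\omega_i$ place it in $\mathcal Q_2$. Its score is at most $\Phi(Q_0)+\nu$. Statements (a) and (b) now give the first assertion.

For the second, run the algorithm with accuracy $(\epsilon/\Lambda_0)^{O(1)}$ and use Lemma 2. This changes $\log\Lambda$ by a constant factor. ∎

The first paragraph of the proof also shows that $\Phi(0)$ in Corollary 1 can be evaluated in time $\mathrm{poly}(\Lambda)$. When $G=0$, the trellis can return the filters themselves.

**Corollary 2.** *Fix $N$ and let $G=0$. Given $n$, one can compute in time $2^{O(\log^3(n\Lambda))}$ relay filters with $n$ taps and a piecewise constant source spectrum that meet the power constraints and are within $\epsilon$ of the best design with $n$ taps. For one single-antenna relay, a design within $\epsilon$ of $C(P)$ can be computed in time $2^{O(\log^{12}\Lambda)}$.*

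*Proof:* Take $M\gg nR$. A feasible filter with $n$ taps has $\sum_l\|Q_l\|\le\sqrt{n\Lambda}$, so its response is $\mathrm{poly}(n\Lambda)$-Lipschitz. Clip $S$ as in the converse and average it over each subband. Since $\rho$ is concave and $p$ is affine in $S$, the rate falls by at most $\nu+\mathrm{poly}(nR)/M$, and the powers rise by at most $\mathrm{poly}(nR)/M$.

Use the same kind of trellis, with Lemma 5 for length $n$ and block-diagonal $\Gamma_a$. Each branch chooses $S_i$ from a grid, scores $\rho(\omega_i,\hat X_i,S_i)/M$, and adds its rounded powers to the partial sum. Accept a path if its mean powers are at most $P_j+\nu$. The best path is within $O(\nu)$ of the optimum and exceeds the budgets by $O(\nu)$. Starting with accuracy $(\epsilon/\Lambda_0)^{O(1)}$ and rescaling as in Lemma 2 gives the first assertion. The second follows by taking $n$ from Theorem 3. ∎

Theorem 4 has no analogue for unrestricted relays. Time sharing shows that their capacity grows by at most a factor $1+\epsilon$ when all powers do. An estimate of the same form would therefore compute that capacity, contrary to [8]. Our result is a complexity bound: its constants are large, and we report no numerical experiments.

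## 5. Conclusion

We have studied causal LTI relaying in Gaussian networks with FIR links and a stable closed loop. For a fixed number of antennas, the capacity can be approximated in quasi-polynomial time, with a factor $1+\epsilon$ in power that is unnecessary if the relays share a budget or hear no relay transmissions. A nearly optimal closed loop consists of a short base filter and a bank of comb filters, followed by a small correction. For the single-antenna three-node ISI channel, a design within $\epsilon$ of the capacity has quasi-polynomial length and can be found in quasi-polynomial time. Whether polynomial length and polynomial time suffice remains open.
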